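\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathcal F}

\title{The price of static routing redundancy for mean-square stabilization over a wireless network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider state feedback for a discrete-time LTI plant over paths with different constant delays and independent Bernoulli losses. The actuator adds the packets that it receives. Suppose that the plant has $n$ unstable modes and is mean-square stabilized by some causal policy that chooses at most $\kappa$ paths at each step. We prove that it is then stabilized by a linear time-invariant controller on a \emph{fixed} set of at most $n(\sqrt\kappa+\sqrt2)^2$ paths, and of at most $n\kappa+n-1$ paths if there is a single input. For all $n$ and $\kappa$ we construct single-input examples in which every routing fixed a priori needs $n\kappa$ paths. The worst-case ratio between static and dynamic redundancy therefore lies between $n$ and $6n$, and tends to $n$ as $\kappa$ grows. When every path fully actuates the unstable modes, dynamic routing gives no advantage for stabilization.
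\end{abstract}

\section{Introduction}

In a wireless control network the controller can usually reach the actuator along many routes, some fast and lossy, others slow and reliable. Using several routes at once protects the loop against losses, but consumes time slots and energy. The routes can be allocated once and for all, or chosen at each step from the plant state. The second option is much harder to design and implement, so it is important to know how much it can save. We refer to \citet{Hespanha} and \citet{Schenato} for background on control over lossy networks.

\citet{DDD} formulated the joint design of controller and routing for paths with individual delays and loss probabilities. For \emph{static} routing, fixed a priori, they solved the finite-horizon LQR problem. For \emph{dynamic} routing, chosen from the state, they gave a recursion over conic partitions that is optimal for a subset of the initial conditions. Static routing is by now well understood: \citet{Tan24} characterize stabilizability over a given set of paths through a delay-dependent Riccati equation, and \citet{Wang24} treat LQR and stabilization with multiplicative noise and several input delays. Adaptive transmission has been studied in other settings. \citet{Mesquita} adapt the number of copies of a packet when all delays are equal, and \citet{Xu} let an encoder adapt its schedule among the plant modes. To our knowledge, no general bound was known on what dynamic routing can achieve relative to static routing.

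We determine this advantage for mean-square stabilization, in the model of \citet{DDD} with a limit of $\kappa$ paths per step. Let $f(n,\kappa)$ be the smallest number of fixed paths that is always enough for a plant with $n$ unstable modes that dynamic routing can stabilize. We prove that
\begin{equation}\label{eq:main}
n\kappa\;\le\; f(n,\kappa)\;\le\; n(\sqrt\kappa+\sqrt2)^2 .
\end{equation}
For single-input plants the lower bound still holds, and the upper bound improves to $n\kappa+n-1$. The upper bounds do not depend on the number of paths, the delays, the loss probabilities or the size of the unstable eigenvalues. They hold against nonlinear, randomized policies with unlimited memory and immediate acknowledgements. The static controller is linear and needs no acknowledgements.

Sections \ref{sec:model} and \ref{sec:problem} set up the model and the problem.

In Section \ref{sec:static} we study static routing. We write the stabilizability condition in a form that makes sense when a path is used only fractionally, and we show that a fractional solution can be rounded to a small set of paths. The rounding draws on optimal design of experiments \citep{Elfving} and on spectral sparsification \citep{BSS,ALSW,LauZhou}.

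In Section \ref{sec:dynamic} we study dynamic routing and prove \eqref{eq:main}. The main idea is to regress the packets of an arbitrary policy on an $n$-dimensional predictor of the unstable state. This turns the policy into a fractional static routing of total weight at most $n\kappa$. The lower bound comes from using delay as a means of actuation. Over one undelayed path with loss probability $p$, a controllable single-input plant is stabilizable if and only if $p\prod|\lambda_j|^2<1$, where the $\lambda_j$ are its unstable eigenvalues \citep{Elia}. \citet{Ishii} gives the corresponding limit for evenly spaced transmissions. We show that a state-dependent choice among equally lossy paths with different delays can break this limit, still with one packet per step. For slowly growing modes of equal modulus $\lambda$, it approaches the limit $p\lambda^2<1$. We also solve the fully actuated case exactly, and extend the upper bound in \eqref{eq:main} to loss probabilities driven by an observed Markov chain.

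\section{Network Modeling}\label{sec:model}

The controller reaches the plant through paths $1,\dots,r$. Path $i$ has an integer delay $d_i\ge0$ and a loss probability $p_i\in[0,1)$. The plant is
\begin{equation}\label{eq:plant}
x_P(k+1)=A_Px_P(k)+\sum_{i=1}^r\sigma_i(k)B_{P,i}\,u_i(k-d_i),
\end{equation}
where the $\sigma_i(k)\in\{0,1\}$ are independent and $\mathbb P[\sigma_i(k)=0]=p_i$. The routing variable $a_i(k)\in\{0,1\}$ indicates whether path $i$ is used at time $k$, and $u_i(k)=0$ when $a_i(k)=0$. The model of \citet{DDD} has $B_{P,i}=B_P$ and $d_i\ge1$ for all $i$. We allow different paths to serve different actuators, but our lower bound does not use this freedom. The extended state $x(k)$ consists of $x_P(k)$ and the packets in flight, $u_i(k-j)$ for $1\le j\le d_i$. Unless stated otherwise, the network is initially empty.

Choose coordinates in which $A_P=\operatorname{diag}(A,A_s)$, where all eigenvalues of $A\in\mathbb R^{n\times n}$ have modulus at least $1$ and $A_s$ is Schur stable. We call $n$ the number of unstable modes and assume $n\ge1$. Let $\xi$ and $B_i$ be the corresponding blocks of $x_P$ and $B_{P,i}$, and set
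\[
m\doteq\operatorname{rank}[B_1\ \cdots\ B_r],\qquad \hat B_i\doteq A^{-d_i}B_i,\qquad \tau_i\doteq\frac{p_i}{1-p_i}.
\]
When $B_{P,i}=B_P$, $m$ is at most the number of plant inputs.

Put $v_i\doteq(1-p_i)u_i$ and $\delta_i\doteq\sigma_i/(1-p_i)-1$. Then $\sigma_i(k)u_i(k-d_i)=(1+\delta_i(k))v_i(k-d_i)$, and $\delta_i(k)$ has mean $0$ and variance $\tau_i$. We use the classical predictor \citep{Artstein}
\[
z(k)\doteq\xi(k)+\sum_{i=1}^r\sum_{j=1}^{d_i}A^{j-d_i-1}B_iv_i(k-j)\in\mathbb R^n .
\]
The controller can compute it from the plant state and its own past packets. Substitution in \eqref{eq:plant} gives
\begin{equation}\label{eq:z}
z(k+1)=Az(k)+\sum_i\hat B_iv_i(k)+\sum_i\delta_i(k)B_iv_i(k-d_i).
\end{equation}

A prime denotes transposition, and $\prec,\preceq$ denote the order on symmetric matrices. We often use that, for $X,Q\succ0$,
\begin{equation}\label{eq:flip}
MXM'\prec Q\iff M'Q^{-1}M\prec X^{-1},
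\end{equation}
since both sides say that $\|Q^{-1/2}MX^{1/2}\|<1$.

\section{Problem Formulation}\label{sec:problem}

Let $\F_k$ be generated by the $\sigma_i(t)$ with $t<k$ and by a random seed independent of the losses. A \emph{policy} is a sequence of $\F_k$-measurable pairs $(a(k),u(k))$ with $E|u(k)|^2<\infty$. It may depend on the initial state. A class of policies \emph{stabilizes} System \eqref{eq:plant} if, for every $x_P(0)$, some policy in the class achieves $E|x(k)|^2\to0$.

A zero packet has the same effect as no packet. If routing is unconstrained, it is therefore best to keep all paths active, and routing matters only when resources are limited. For an integer $\kappa\ge1$, we say that the system is \emph{stabilizable with budget $\kappa$} if it is stabilized by the policies with $\sum_ia_i(k)\le\kappa$ almost surely for all $k$. A set $S\subseteq\{1,\dots,r\}$ is \emph{stabilizing} if the policies that use only paths in $S$ stabilize the system.

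\begin{problem}\label{prob}
Find the smallest number $f(n,\kappa)$ such that every System \eqref{eq:plant} that has $n$ unstable modes and is stabilizable with budget $\kappa$ has a stabilizing set of at most $f(n,\kappa)$ paths.
\end{problem}

It is not evident that $f$ is finite, since $r$ is arbitrary and a policy with budget $1$ may use every path over time.

\section{Co-design with static routing redundancy}\label{sec:static}

Call a vector $\pi\in[0,1]^r$ \emph{feasible} if there are $Q\succ0$ and $X_1,\dots,X_r\succ0$ such that, with $F_i\doteq\hat B_iX_i\hat B_i'$,
\begin{equation}\label{eq:feas}
AQA'\prec Q+\sum_i\pi_iF_i,\qquad \tau_iB_iX_iB_i'\prec Q\quad(i=1,\dots,r).
\end{equation}
Increasing the entries of $\pi$ preserves feasibility. We write $1_S$ for the indicator vector of $S$ and $F_S\doteq\sum_{i\in S}F_i$. The first theorem is a variant, suited to rounding, of the known criteria for a given set of paths \citep{Tan24,Wang24}.

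\begin{theorem}\label{th:static}
A set $S$ is stabilizing if and only if $1_S$ is feasible. In that case the controller
\begin{equation}\label{eq:gain}
v_i(k)=K_iz(k),\qquad K_i=-X_i\hat B_i'(Q+F_S)^{-1}A,\qquad i\in S,
\end{equation}
makes the closed loop exponentially mean-square stable.
\end{theorem}

\begin{proof}
We prove sufficiency here. Necessity is obtained at the end of the proof of Theorem \ref{th:main} and is not used before then.

The matrix $A_K\doteq A+\sum_{i\in S}\hat B_iK_i$ equals $Q(Q+F_S)^{-1}A$. By \eqref{eq:feas} and \eqref{eq:flip},
\begin{equation}\label{eq:square}
A_K'Q^{-1}A_K+\sum_{i\in S}K_i'X_i^{-1}K_i=A'(Q+F_S)^{-1}A\prec Q^{-1},
\end{equation}
and $\tau_iB_i'Q^{-1}B_i\prec X_i^{-1}$. Define
\[
V(k)\doteq z(k)'Q^{-1}z(k)+\sum_{i\in S}\sum_{j=1}^{d_i}v_i(k-j)'X_i^{-1}v_i(k-j).
\]
By \eqref{eq:z}, for some $\epsilon>0$,
\begin{align*}
E[V(k+1)\mid\F_k]-V(k)={}&z(k)'\big(A'(Q+F_S)^{-1}A-Q^{-1}\big)z(k)\\
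&+\sum_{i\in S}v_i(k-d_i)'\big(\tau_iB_i'Q^{-1}B_i-X_i^{-1}\big)v_i(k-d_i)\le-\epsilon|z(k)|^2 .
\end{align*}
Hence $\sum_kE|z(k)|^2<\infty$. The same follows for $v$, then for $\xi$, and then for the stable block, which is driven by a square-summable input. So $\sum_kE|x(k)|^2<\infty$ for every initial extended state, empty or not. The matrix $E[x(k)x(k)']$ obeys a time-invariant linear recursion, so it decays exponentially.
\end{proof}

To pass from a feasible vector to a set we need a one-sided spectral rounding lemma. For matrices of rank one, and with other constants, it is due to \citet{LauZhou}, following \citet{ALSW}. We give a short proof for arbitrary rank, by local search on the barrier function of \citet{BSS}.

\begin{lemma}\label{lem:round}
Let $F_1,\dots,F_r\succeq0$ be $n\times n$ matrices, and let $\pi\in[0,1]^r$ satisfy $\sum_i\pi_i\le s$, where $s>0$. There is a set $S$ with $F_S\succeq\sum_i\pi_iF_i$ and $|S|\le(\sqrt s+\sqrt{2n})^2$.
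\end{lemma}

\begin{proof}
For any $\beta>1$ we find such a set with
\begin{equation}\label{eq:beta}
|S|\le\beta\sum_i\pi_i+\frac{2n\beta}{\beta-1}.
\end{equation}
The lemma follows on taking $\beta=1+\sqrt{2n/s}$.

An index with $\beta\pi_i\ge1$ can be put in $S$ and removed from the problem, and an index with $\pi_i=0$ can be discarded. So assume $0<\beta\pi_i<1$ for all $i$. If $\sum_i\pi_iF_i=0$, the empty set works. Otherwise we restrict to the range of this sum and apply a congruence, so that $\sum_i\pi_iF_i=I$ in dimension at most $n$.

The full index set satisfies $F_S\succeq\beta I$. Among the sets with $F_S\succ I$, choose one that minimizes
\[
|S|+(\beta+1)\tr(F_S-I)^{-1}.
\]
Put $R=(F_S-I)^{-1}$, $t_i=\tr(RF_i)$ and $g_i=(\beta+1)\tr(R^2F_i)$. Writing $F_i=MM'$, we have $0\preceq M'RM\preceq t_iI$ and
\[
(R^{-1}\pm F_i)^{-1}=R\mp RM(I\pm M'RM)^{-1}M'R ,
\]
where the lower signs are used only when $t_i<1$. Adding an index $i\notin S$ lowers the trace term by at least $g_i/(1+t_i)$, so minimality gives $g_i-1\le t_i$. Removing an index $i\in S$ with $t_i<1$ preserves $F_S\succ I$ and raises the trace term by at most $g_i/(1-t_i)$, so $1-g_i\le t_i$. This last inequality is trivial if $t_i\ge1$. In every case
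\[
(1_S(i)-\beta\pi_i)(1-g_i)\le(1_S(i)+\beta\pi_i)\,t_i .
\]
Summing over $i$ and using $F_S=I+R^{-1}$, we get
\begin{align*}
|S|-\beta\sum_i\pi_i&\le(\beta+1)\tr\big(R^2(F_S-\beta I)\big)+\tr\big(R(F_S+\beta I)\big)\\
&=\tr\Big(I+(\beta+1)\big(2R-(\beta-1)R^2\big)\Big)\le n\Big(1+\frac{\beta+1}{\beta-1}\Big),
\end{align*}
because $2y-(\beta-1)y^2\le1/(\beta-1)$ for all real $y$. This is \eqref{eq:beta}.
\end{proof}

\begin{theorem}\label{th:round}
If $\pi$ is feasible and $\sum_i\pi_i\le s$ for an integer $s\ge1$, there is a set $S$ such that $1_S$ is feasible and
\[
|S|\le\min\big\{s+nm-1,\ (\sqrt s+\sqrt{2n})^2\big\}.
\]
\end{theorem}

\begin{proof}
The second bound follows from Lemma \ref{lem:round}, keeping the same $Q$ and $X_i$. For the first, note that $m\ge1$, since $AQA'\prec Q$ is impossible. Choose $\gamma>1$ with $\gamma AQA'\prec Q+\sum_i\pi_iF_i$. For $\mu\in[0,1]^r$ define
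\[
W(\mu)\doteq\sum_{t\ge1}\gamma^{-t}A^{-t}\Big(\sum_i\mu_iF_i\Big)(A')^{-t}\succeq0 .
\]
The series converges, is linear in $\mu$, and satisfies
\begin{equation}\label{eq:W}
\gamma AW(\mu)A'=W(\mu)+\sum_i\mu_iF_i .
\end{equation}
Iterating $Q\preceq\gamma^{-1}A^{-1}(Q+\sum_i\pi_iF_i)(A')^{-1}$ gives $Q\preceq W(\pi)$.

Let the columns of $B\in\mathbb R^{n\times m}$ span the range of $[B_1\ \cdots\ B_r]$, and put $H=W(\pi)^{-1}B$. The polytope $\{\mu\in[0,1]^r:W(\mu)H=B\}$ contains $\pi$. Let $\mu$ be a vertex that minimizes $\sum_i\mu_i$, and let $S$ be its support. There are $nm$ equality constraints, so at most $nm$ entries of $\mu$ lie in $(0,1)$. If there is no such entry, then $|S|\le s$. Otherwise at most $s-1$ entries equal $1$. In both cases $|S|\le s+nm-1$.

It remains to show that $\mu$ is feasible. Let $N=\ker W(\mu)$. If $w\in N$, then $w'B=w'W(\mu)H=0$. By \eqref{eq:W}, $A'w\in N$ implies $w\in N$, so $N$ is invariant under $(A')^{-1}$. Every $w\in N$ thus satisfies $w'A^{-t}B=0$ for all $t\ge0$. This gives $w'W(\pi)w=0$ and hence $w=0$.

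Therefore $W(\mu)\succ0$ and $W(\mu)^{-1}B=H=W(\pi)^{-1}B$. It follows that
\[
\tau_iB_i'W(\mu)^{-1}B_i=\tau_iB_i'W(\pi)^{-1}B_i\preceq\tau_iB_i'Q^{-1}B_i\prec X_i^{-1}.
\]
By \eqref{eq:flip}, \eqref{eq:W} and $\gamma>1$, the inequalities \eqref{eq:feas} hold for $\mu$ with $W(\mu)$ in place of $Q$.
\end{proof}

\section{Co-design with dynamic routing redundancy}\label{sec:dynamic}

Consider the following conditions on symmetric matrices $Z\succ0$, $Z_i$, $U_i$ and matrices $Y_i$, where $\Gamma\doteq AZ+\sum_i\hat B_iY_i$:
\begin{equation}\label{eq:lmi}
Z_i\preceq Z,\qquad\sum_iZ_i\preceq\kappa Z,\qquad
\begin{bmatrix}U_i&Y_i\\Y_i'&Z_i\end{bmatrix}\succeq0,\qquad
\Gamma Z^{-1}\Gamma'+\sum_i\tau_iB_iU_iB_i'\prec Z .
\end{equation}
After a Schur complement these are linear matrix inequalities, whose size does not depend on the delays. The variables $Z,Y_i,U_i$ are the usual second-moment variables of stochastic control \citep{Boyd}. The $Z_i$ record how the routing depends on the state. We can now state the main result.

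\begin{theorem}\label{th:main}
If System \eqref{eq:plant} is stabilizable with budget $\kappa$, then \eqref{eq:lmi} has a solution. If \eqref{eq:lmi} has a solution, there is a fixed set $S$ of paths with
\[
|S|\le\min\big\{n\kappa+nm-1,\ n(\sqrt\kappa+\sqrt2)^2\big\}
\]
on which a linear time-invariant controller of the form \eqref{eq:gain} achieves exponential mean-square stability.
\end{theorem}

\begin{proof}
\emph{Step 1: second moments of an arbitrary policy.} For $j=1,\dots,n$, start the plant with $\xi(0)$ equal to the $j$-th basis vector and apply a stabilizing policy with budget $\kappa$. Let $E_j$ be the corresponding expectation. For a horizon $T$ and vector processes $g,h$, write
\[
\langle g,h\rangle\doteq\sum_{j=1}^n\sum_{k=0}^{T-1}E_j[g(k)h(k)'] .
\]
Set $Z=\langle z,z\rangle\succeq I$, $Z_i=\langle a_iz,a_iz\rangle$, $Y_i=\langle v_i,z\rangle$ and $U_i=\langle v_i,v_i\rangle$. The first two conditions in \eqref{eq:lmi} hold because $a_i\in\{0,1\}$ and $\sum_ia_i\le\kappa$. Since $v_i=a_iv_i$, we have $Y_i=\langle v_i,a_iz\rangle$. The block matrix in \eqref{eq:lmi} is therefore the Gram matrix of $(v_i,a_iz)$, which proves the third condition.

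Let $y=Az+\sum_i\hat B_iv_i$. Then $\langle y,z\rangle=\Gamma$, so $\langle y,y\rangle\succeq\Gamma Z^{-1}\Gamma'$. The $\delta_i(k)$ are centered, mutually independent and independent of $\F_k$. By \eqref{eq:z},
\[
E_j[z(k+1)z(k+1)']=E_j[y(k)y(k)']+\sum_i\tau_iB_iE_j[v_i(k-d_i)v_i(k-d_i)']B_i' .
\]
Summing over $j$ and $k<T$ gives
\[
\langle y,y\rangle+\sum_i\tau_iB_iU_iB_i'=Z-I+\sum_jE_j\Big[z(T)z(T)'+\sum_i\sum_{k=T-d_i}^{T-1}\tau_iB_iv_i(k)v_i(k)'B_i'\Big].
\]
The norm of the last sum is at most a constant times $\sum_jE_j|x(T)|^2$. It is less than $1$ for large $T$, and then the fourth condition holds.

\emph{Step 2: a fractional routing of weight at most $n\kappa$.} Take any solution of \eqref{eq:lmi}, and let $\pi_i$ be the largest eigenvalue of $Z^{-1/2}Z_iZ^{-1/2}$. Then $\pi\in[0,1]^r$ and
\begin{equation}\label{eq:trace}
\sum_i\pi_i\le\sum_i\tr(Z^{-1}Z_i)\le n\kappa .
\end{equation}
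The block matrix in \eqref{eq:lmi} stays positive semidefinite when $Z_i$ is replaced by $\pi_iZ\succeq Z_i$. So there are matrices $K_i$, zero if $\pi_i=0$, with
\[
Y_i=\pi_iK_iZ,\qquad \pi_iK_iZK_i'\preceq U_i .
\]
Put $A_K=A+\sum_i\pi_i\hat B_iK_i$, so that $\Gamma=A_KZ$. The linear map
\[
\mathcal L(W)\doteq A_KWA_K'+\sum_i\pi_i\tau_iB_iK_iWK_i'B_i'
\]
preserves positive semidefiniteness and satisfies $\mathcal L(Z)\prec Z$.

\emph{Step 3: the fractional routing is feasible.} By Step 2, the powers of $\mathcal L$ tend to zero geometrically, and so do those of its adjoint $\mathcal L^*$. Hence $P=\sum_{t\ge0}(\mathcal L^*)^t(I)\succ0$ satisfies $\mathcal L^*(P)=P-I$. Set $Q=P^{-1}$ and $X_i=(\tau_iB_i'PB_i+\epsilon I)^{-1}$. For small $\epsilon>0$,
\begin{equation}\label{eq:P}
A_K'PA_K+\sum_i\pi_iK_i'X_i^{-1}K_i\prec P ,
\end{equation}
and $\tau_iB_iX_iB_i'\prec Q$ by \eqref{eq:flip}. Let $w\ne0$ and $h=QA'w\neq0$. Then
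\[
w'AQA'w=h'Ph=w'Ah=w'A_Kh-\sum_i\pi_iw'\hat B_iK_ih .
\]
The Cauchy--Schwarz inequality and \eqref{eq:P} give
\[
(h'Ph)^2\le w'\Big(Q+\sum_i\pi_iF_i\Big)w\cdot h'\Big(A_K'PA_K+\sum_i\pi_iK_i'X_i^{-1}K_i\Big)h<w'\Big(Q+\sum_i\pi_iF_i\Big)w\cdot h'Ph .
\]
Dividing by $h'Ph$ proves \eqref{eq:feas}. Theorem \ref{th:round} with $s=n\kappa$ and the sufficiency part of Theorem \ref{th:static} now give the required set and controller.

Finally, suppose that the policies of Step 1 use only the paths of a given set $S$. Then $Z_i=0$ for $i\notin S$, so $\pi\le1_S$ and $1_S$ is feasible. This is the necessity part of Theorem \ref{th:static}.
\end{proof}

Thus one semidefinite feasibility problem either excludes every policy with budget $\kappa$ or leads to a static design with fewer than $6n\kappa$ paths. Step 1 needs only that $\sum_jE_j|x(T)|^2$ can be made arbitrarily small at some time $T$. The conclusion therefore also holds whenever the optimal LQR cost with budget $\kappa$, with positive definite weights on $x_P$ and $u$, stays bounded in the horizon for every initial state. A prescribed decay rate $\alpha\in(0,1)$ is covered by applying the theorem to $\alpha^{-k}x_P(k)$ and $\alpha^{-k}u_i(k)$. In that case $n$ and $m$ refer to the eigenvalues of modulus at least $\alpha$.

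For $n=1$, Theorem \ref{th:main} gives $|S|\le\kappa$. The next result extends this to all fully actuated plants and identifies the best paths. For a scalar plant and a single path it reduces to the threshold of \citet{Tan15}.

\begin{theorem}\label{th:full}
Suppose that every $B_i$ has rank $n$, that every $p_i$ is positive, and that $\kappa\le r$. Let $\varrho$ be the spectral radius of $A$, and let $S$ consist of $\kappa$ paths with the largest values of
\[
c_i\doteq\frac{1-p_i}{p_i\,\varrho^{2d_i}} .
\]
System \eqref{eq:plant} is stabilizable with budget $\kappa$ if and only if $\sum_{i\in S}c_i>\varrho^2-1$. In that case $S$ is stabilizing.
\end{theorem}

\begin{proof}
\emph{Necessity.} Take a solution of \eqref{eq:lmi}. Choose $w\in\mathbb C^n$ with $w^*A=\lambda w^*$, $|\lambda|=\varrho$ and $w^*Zw=1$. Put
\[
\mu_i=w^*Z_iw,\qquad h_0=|w^*\Gamma w|,\qquad h_i=(w^*B_iU_iB_i'w)^{1/2}.
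\]
By \eqref{eq:lmi} and Cauchy--Schwarz, we have $\mu\in[0,1]^r$, $\sum_i\mu_i\le\kappa$, $|w^*B_iY_iw|\le h_i\sqrt{\mu_i}$ and $h_0^2+\sum_i\tau_ih_i^2<1$. Since $w^*\Gamma w=\lambda+\sum_i\lambda^{-d_i}w^*B_iY_iw$,
\[
\varrho\le h_0+\sum_i\varrho^{-d_i}\sqrt{\mu_i}\,h_i<\Big(1+\sum_i\mu_ic_i\Big)^{1/2}\le\Big(1+\sum_{i\in S}c_i\Big)^{1/2}.
\]

\emph{Sufficiency.} Choose $\bar\varrho>\varrho$ and $\epsilon\in(0,1)$ with $\bar\varrho^2<1+(1-\epsilon)\sum_{i\in S}\tau_i^{-1}\bar\varrho^{-2d_i}$. There is $Q\succ0$ with $AQA'\preceq\bar\varrho^2Q$, and hence $A^{-d}Q(A')^{-d}\succeq\bar\varrho^{-2d}Q$ for all $d\ge0$. Since $B_i$ has full row rank, there is $X_i\succ0$ with $\tau_iB_iX_iB_i'=(1-\epsilon)Q$. These matrices satisfy \eqref{eq:feas} for $\pi=1_S$.
\end{proof}

If instead some path has $p_i=0$ and $B_i$ of rank $n$, that path is stabilizing on its own, since $X_i$ can be taken arbitrarily large in \eqref{eq:feas}.

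As an example, take a scalar plant with $\varrho^2=2$, a fast path with $(d_1,p_1)=(1,1/2)$ and a slow path with $(d_2,p_2)=(5,1/25)$. Then $c_1=1/2$ and $c_2=3/4$, while the threshold is $1$. The two paths together stabilize the plant, but no rule for switching between them does.

We now show that the factor $n$ in Theorem \ref{th:main} is necessary, already for a single input.

\begin{theorem}\label{th:sharp}
Let $O\in\mathbb R^{n\times n}$ be orthogonal, and let $b$ be a unit vector with $(O,b)$ controllable. Let $\kappa\ge1$ be an integer and $0<\nu<\kappa$. There exist an integer $D$ and $p_0\in(0,1)$ such that the following holds for every $p\in(p_0,1)$. Consider the plant
\[
A_P=\lambda O,\qquad \lambda=p^{-\nu/2},\qquad B_{P,i}=b,
\]
and a network with $\kappa$ paths of each delay $1,\dots,D$, all with loss probability $p$.
\begin{enumerate}
\item[(a)] The system is stabilizable with budget $\kappa$, by a policy that observes only the plant state.
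\item[(b)] Fix a deterministic routing sequence, the same for all initial states, with
\[
\liminf_{T\to\infty}\frac1T\sum_{k<T}\sum_ia_i(k)<n\nu .
\]
The policies that follow this sequence do not stabilize the system.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\zeta(k)=A_P^{-k}x_P(k)$, so that $|x_P(k)|=\lambda^k|\zeta(k)|$. The vector $\zeta$ changes only when a packet is delivered. A packet of value $u$ delivered at time $t$ adds $\lambda^{-t-1}O^{-t-1}b\,u$ to $\zeta(t+1)$.

\emph{Step 1: choosing a direction by choosing a delay.} By controllability, the unit vectors $b_j=O^{-j}b$, $j=1,\dots,n$, form a basis. Fix $C$ such that $\sum_j|\alpha_j|\le C|\sum_j\alpha_jb_j|$ for all real $\alpha_j$. Then fix $\eta\in(0,1)$ with
\begin{equation}\label{eq:eta}
C^2\Big(\frac{\kappa}{\kappa-\nu}\Big)^n\eta^2<\frac12 .
\end{equation}
The closure of $\{O^{-d}:d\ge1\}$ is a closed subsemigroup of the orthogonal group. It is therefore a compact group and contains all integer powers of $O$. Choose $D$ so that $O^{-1},\dots,O^{-D}$ form an $\eta$-net of this group in operator norm. For every $k$ and $j$ there is then a delay $d(k,j)\in\{1,\dots,D\}$ with
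\[
|O^{-k-d(k,j)-1}b-b_j|\le\eta .
\]
The constants $C$, $\eta$ and $D$ do not depend on $p$.

\emph{Step 2: the policy.} The policy works in consecutive sweeps. A sweep starts at a time $k_0$ with an empty network, and writes $\zeta(k_0)=\sum_j\alpha_jb_j$. If $\zeta(k_0)=0$, nothing more is ever sent. Otherwise the sweep performs one round for each $j$ with $\alpha_j\ne0$.

At each time $k$ of round $j$, the controller sends the value $-\alpha_j\lambda^{k+d(k,j)+1}$ on all $\kappa$ paths of delay $d(k,j)$. As soon as it observes that $\zeta$ has changed, it stops sending and waits $D$ steps for the network to empty. This ends the round. Each delivery adds to $\zeta$ the product of $-\alpha_j$ and a unit vector within $\eta$ of $b_j$. Since $\eta<1$, simultaneous deliveries cannot cancel, so the first delivery is always detected.

\emph{Step 3: analysis of a round.} Condition on the past at the start of round $j$. Let $N_g$ be the number of packets from its $g$-th step that would be delivered if sending never stopped. Different packets correspond to different variables $\sigma_i(t)$, so the $N_g$ are independent binomial variables with parameters $\kappa$ and $1-p$. Put
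\[
G=\min\{g\ge1:N_g>0\},\qquad L=N_G+\dots+N_{G+D},\qquad \bar L=\kappa(D+1).
\]
Then $\mathbb P[G>g]=p^{\kappa g}$, the variable $L\le\bar L$ is independent of $G$, and $\mathbb P[L>1]\le\bar L(1-p)$.

The last sending step lies between $G$ and $G+D$. So the round lasts $T_j\le G+2D$ steps and delivers between $1$ and $L$ packets. It adds $-\alpha_j(b_j+w_j)$ to $\zeta$, where $|w_j|\le\eta$ if $L=1$ and $|w_j|\le2\bar L$ in any case. Conditionally on the past,
\begin{equation}\label{eq:roundbound}
E\,\lambda^{2T_j}\le\theta,\qquad E\big[\lambda^{2T_j}|w_j|^2\big]\le\theta\big(\eta^2+4\bar L^3(1-p)\big),
\end{equation}
where
\[
1\le\theta\doteq E\,\lambda^{2(G+2D)}=\lambda^{4D+2}\,\frac{1-p^\kappa}{1-p^{\kappa-\nu}}\longrightarrow\frac{\kappa}{\kappa-\nu}\qquad\text{as }p\to1 .
\]

\emph{Step 4: proof of (a).} At the end $k_1$ of the sweep we have $\zeta(k_1)=-\sum_j\alpha_jw_j$, and so $|\zeta(k_1)|^2\le(\sum_j|\alpha_j|)(\sum_j|\alpha_j||w_j|^2)$. Applying \eqref{eq:roundbound} to the successive rounds gives
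\[
E\big[|x_P(k_1)|^2\mid\F_{k_0}\big]\le C^2\theta^n\big(\eta^2+4\bar L^3(1-p)\big)|x_P(k_0)|^2 .
\]
By \eqref{eq:eta}, there is $p_0<1$ such that the factor on the right is at most $1/2$ for all $p\in(p_0,1)$.

During the sweep, $|x(k)|^2\le C'\lambda^{2(k-k_0)}|x_P(k_0)|^2$ for a constant $C'$. Hence
\[
E\Big[\sum_{k_0\le k<k_1}|x(k)|^2\Bigm|\F_{k_0}\Big]\le\frac{C'\theta^n}{\lambda^2-1}\,|x_P(k_0)|^2 .
\]
Summing over the sweeps gives $\sum_kE|x(k)|^2<\infty$.

\emph{Step 5: proof of (b).} We use the standard determinant argument for single-input limits. Fix $T$, and list the scheduled packets that are due before time $T$ in order of arrival, breaking ties arbitrarily. Their number is $N\le\sum_{k<T}\sum_ia_i(k)$. Applying them one at a time gives
\[
\zeta_0=x_P(0),\qquad\zeta_h=\zeta_{h-1}+\sigma_hg_hu_h,\qquad\zeta_N=\zeta(T).
\]
Here the $g_h$ are deterministic nonzero vectors, and $\sigma_h$ is independent of $(\zeta_{h-1},u_h)$. Define $P_N=\lambda^{2T}I$ and
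\[
P_{h-1}=P_h-(1-p)\frac{P_hg_hg_h'P_h}{g_h'P_hg_h}.
\]
Then $P_{h-1}\succ0$ and $\det P_{h-1}=p\det P_h$. Averaging over $\sigma_h$ and minimizing over $u_h$ gives $E[\zeta_h'P_h\zeta_h]\ge E[\zeta_{h-1}'P_{h-1}\zeta_{h-1}]$. Every policy that follows the routing sequence thus has $E|x_P(T)|^2\ge x_P(0)'P_0x_P(0)$. Summing over the $n$ standard basis vectors as initial states, we obtain
\[
\sum_jE_j|x_P(T)|^2\ge\tr P_0\ge n(\det P_0)^{1/n}=n\,p^{(N-n\nu T)/n}.
\]
Under the hypothesis of (b), the right side is unbounded in $T$.
\end{proof}

Take for $O$ the cyclic shift, for $b$ a standard basis vector, and $\nu=\kappa-1/(2n)$. Budget $\kappa$ is then enough, while no routing fixed a priori, constant or not, works with $n\kappa-1$ paths per step. Together with Theorem \ref{th:main} this proves \eqref{eq:main}, and hence
\[
\lim_{\kappa\to\infty}\frac{f(n,\kappa)}{\kappa}=n .
\]

A practical router also reacts to changing link quality. Our last result shows that the value of knowing the plant state obeys the same bound in that situation. Let $\omega(k)$ be a finite Markov chain with transition matrix $\Pi$. Given the whole chain, let the losses be independent, and let a packet sent at time $k$ on path $i$ be lost with probability $p_i(\omega(k))<1$. The controller's seed is independent of the chain and the losses. We add $\omega(0),\dots,\omega(k)$ to $\F_k$, and require stabilization from every $x_P(0)$ and every $\omega(0)$.

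\begin{theorem}\label{th:markov}
If this system is stabilizable with budget $\kappa$, there are sets $S(\omega)$ with $|S(\omega)|\le n(\sqrt\kappa+\sqrt2)^2$ such that it is stabilized by routing on $S(\omega(k))$, with a linear feedback whose gains depend only on the observed modes.
\end{theorem}

\begin{proof}
Put $v_i(k)=(1-p_i(\omega(k)))u_i(k)$. Then \eqref{eq:z} still holds. Given $\F_k$ and the whole chain, the $\delta_i(k)$ are independent and centered, with variances $\tau_i(\omega(k-d_i))$.

Repeat Step 1 of the proof of Theorem \ref{th:main}, summing also over the initial modes and inserting the indicator of $\omega(k)=\omega$ in $\langle\cdot,\cdot\rangle$. This gives matrices $Z_\omega\succeq I$, $Z_{i\omega}$, $Y_{i\omega}$, $U_{i\omega}$ that satisfy the first three conditions of \eqref{eq:lmi} for each $\omega$. Step 2 produces weights $\pi_{i\omega}$ with $\sum_i\pi_{i\omega}\le n\kappa$, gains $K_{i\omega}$, and $A_\omega=A+\sum_i\pi_{i\omega}\hat B_iK_{i\omega}$. The noise of a packet enters $z$ exactly $d_i+1$ steps after the packet is sent. By the Markov property, the summed second-moment identity therefore gives, for large $T$ and every $\omega'$,
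\[
\sum_\omega\Big(\Pi_{\omega\omega'}A_\omega Z_\omega A_\omega'+\sum_i(\Pi^{d_i+1})_{\omega\omega'}\,\pi_{i\omega}\tau_i(\omega)B_iK_{i\omega}Z_\omega K_{i\omega}'B_i'\Big)\prec Z_{\omega'} .
\]

The left side is a positive linear map of the tuple $(Z_\omega)$. Pass to its adjoint as in Step 3, and write $P^{(t)}_\omega=\sum_{\omega'}(\Pi^t)_{\omega\omega'}P_{\omega'}$. We obtain $P_\omega\succ0$ and $X_{i\omega}\succ0$ with
\begin{equation}\label{eq:markov}
A_\omega'P^{(1)}_\omega A_\omega+\sum_i\pi_{i\omega}K_{i\omega}'X_{i\omega}^{-1}K_{i\omega}\prec P_\omega,\qquad
\tau_i(\omega)B_i'P^{(d_i+1)}_\omega B_i\prec X_{i\omega}^{-1}.
\end{equation}
Let $Q_\omega=(P_\omega^{(1)})^{-1}$. The Cauchy--Schwarz argument of Step 3, with $h=P_\omega^{-1}A'w$, gives
\[
AP_\omega^{-1}A'\prec Q_\omega+\sum_i\pi_{i\omega}\hat B_iX_{i\omega}\hat B_i' .
\]
By Lemma \ref{lem:round}, this remains true with the weights replaced by the indicator of a set $S(\omega)$ of the stated size.

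Define new gains by \eqref{eq:gain}, using $Q_\omega$, $X_{i\omega}$ and $S(\omega)$, and apply at time $k$ those of mode $\omega(k)$. By the identity in \eqref{eq:square} and by \eqref{eq:flip}, they satisfy \eqref{eq:markov} with $\pi_{i\omega}=1_{S(\omega)}(i)$. Consequently, for some $\epsilon>0$, the expectation of
\[
z(k)'P_{\omega(k)}z(k)+\sum_i\sum_{j=1}^{\min(d_i,k)}v_i(k-j)'X_{i,\omega(k-j)}^{-1}v_i(k-j)
\]
decreases by at least $\epsilon E|z(k)|^2$ at each step. As in Theorem \ref{th:static}, $\sum_kE|x(k)|^2<\infty$.
\end{proof}

\section{Conclusion}

We have compared static and dynamic routing for mean-square stabilization by state feedback, with constant delays, independent losses and an additive actuator. Up to a term of lower order in the budget, the largest factor by which dynamic routing can reduce the number of paths per step is the number of unstable modes. This factor is reached by single-input plants, for which the choice of delay selects the direction in which a packet acts. When the unstable modes are fully actuated there is no saving, and an explicit index selects the paths.

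Some questions remain open. For single-input plants the worst-case number of fixed paths lies between $n\kappa$ and $n\kappa+n-1$, and we do not know its exact value for $n\ge2$. Our extremal examples have loss probabilities close to $1$, and it would be useful to quantify the saving on more reliable networks. Finally, our results concern stabilizability and decay rates. They do not compare the values of the optimal LQR costs, and they do not cover losses that are correlated across paths other than through an observed mode.

\end{document}
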